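# TRUNK RESERVATION WITH TYPE-DEPENDENT SERVICE RATES UNDER CRITICAL LOADING: WHEN IT FAILS AND WHAT REPLACES IT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study admission to a Markovian loss system with $N$ servers and several customer types with different service rates. The system is critically loaded: each arrival rate is of order $N$ and the offered load is $N+O(\sqrt N)$. If each customer needs one server, then trunk reservation is within $O(\log N)$ of optimal when one type has both the smallest reward and the smallest reward per unit of service time. In every other case, all stationary policies that observe only the number of busy servers fall short by at least order $\sqrt N$, the order of the entire optimal loss. With two types and large $N$, every optimal stationary policy then rejects each type in some state with an idle server, so there is no preferred type. We also show what to use instead. For arbitrary server requirements and one constraint with slack of order $\sqrt N$, it suffices, up to $O(\log N)$, to reserve $O(\log N)$ servers against a single type chosen according to the state. With two service rates and one server per customer, one threshold decides whether that type is slow or fast.

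*Keywords:* Loss system; admission control; trunk reservation; preferred class; critical loading; Lagrangian optimization

2020 Mathematics Subject Classification: Primary 60K25; Secondary 90B22; 90C40

## 1. Introduction

This paper concerns admission control in a loss system with $N$ servers and $m$ customer types. Type $i$ has a Poisson arrival rate $\lambda_i$, an exponential service rate $\mu_i$, a reward $r_i$, and a rejection penalty $c_i$. The average reward is to be maximized, possibly under a bound on the average penalty. Unless stated otherwise, each customer in this introduction needs one server.

A trunk reservation policy admits an arrival when the number of busy servers is at most a threshold attached to its type. For equal service rates, Miller [9] proved that such a policy is optimal. Feinberg and Reiman [5] added a blocking constraint for the most profitable type. Fan-Orzechowski and Feinberg [2] solved the problem with a general constraint: a randomized trunk reservation policy is optimal, and its thresholds are ordered by $r_i+\bar u c_i$, where $\bar u$ is a Lagrange multiplier. They treated several constraints in [3]. In these results the number of customers is the only information needed, and some type is admitted whenever there is room.

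As noted in [2], trunk reservation need not be optimal when service rates depend on the type, although it is asymptotically optimal under certain conditions. We find the exact condition under critical loading, where the optimal loss of reward is of order $\sqrt N$. Call a type *minimal* if it minimizes both $r_i$ and $r_i\mu_i$. We prove the following for critically loaded systems.

* Without a constraint, trunk reservation is within $O(\log N)$ of optimal if a minimal type exists. Otherwise, every stationary policy based on the number of busy servers loses an additional amount of order at least $\sqrt N$ (Theorem 2.2). Under a constraint with enough slack, the corresponding necessary condition involves $r_i+\bar uc_i$ (Theorem 2.4).
* If there are two types and neither is minimal, then for large $N$ no optimal policy always admits one of them (Corollary 2.1).
* A *dynamic* trunk reservation policy is within $O(\log N)$ of optimal for all rewards and service rates, also under such a constraint and when customers need several servers (Theorem 2.1). With two service rates and one server per customer, it takes the following form. When few servers are idle, reject a slow type if the number of slow customers in service is above a threshold, and a fast type if it is below.

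The reason for the switch is simple. A system full of fast customers will soon have room, so it should reject the smallest reward. A system full of slow customers stays congested, so it should reject the smallest reward per unit of service time. Under critical loading both situations have nonvanishing probability, and the number of busy servers does not distinguish them.

The closest earlier work is that of Puhalskii and Reiman [12]. They obtained a diffusion limit for a critically loaded multirate link, compared it with a preemptive system, and proved trunk reservation asymptotically optimal when the parameters satisfy a certain relation. We take the comparison with preemption from them. In the positive half of Theorem 2.2 we claim only the logarithmic steady-state bound as new. Reiman [13] studied the reservation level under critical loading for a common service rate. Hunt and Laws [7] proved that trunk reservation is optimal up to $o(N)$ for general parameters, and Xie *et al.* [16] obtained logarithmic regret in overload. Zachary and Ziedins [17] describe the approximate sufficiency of occupancy information as a recurrent theme of the subject. Theorem 2.2(ii) shows where it fails, already for one link.

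The exact two-type problem was studied by Altman *et al.* [1], Örmeci *et al.* [10], and Savin *et al.* [14]. A type that is admitted whenever a server is idle is called *preferred* in [10]. Sufficient conditions for a preferred type appear in [10], [11], and [14]. Örmeci and van der Wal [11] showed that both types may be rejected when arrivals are Markov-modulated. For Poisson arrivals we know of no earlier answer to the question of whether a preferred type always exists. Corollary 2.1 answers it in the negative. We do not claim that the exactly optimal policy has the switching form, and our negative results are proved only when each customer needs one server.

Section 2 contains the model and the main results. Section 3 studies a preemptive system, and Section 4 uses it to construct nearly optimal policies. Section 5 determines which types a nearly optimal policy can reject in the two situations described above. Section 6 applies this to policies that observe only the occupancy. Appendix A collects two facts about infinite-server queues.

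## 2. Problem formulation and main results

There are $N$ servers and no waiting room. Customers of types $i=1,\dots,m$ arrive in independent Poisson streams with rates $\lambda_i$. An admitted type-$i$ customer pays $r_i>0$ and holds $b_i\in\{1,2,\dots\}$ servers for an exponential time with rate $\mu_i$. A lost one costs $c_i\ge0$. Put $b=\max_i b_i$. We speak of *unit sizes* if $b=1$.

Types with the same pair $(\mu_i,b_i)$ form a *group*. Let there be $d$ groups, and let $\kappa(i)$ be the group of type $i$. Group $k$ has size $\bar b_k$, total arrival rate $\Lambda_k$, and service rate $\nu_k$, where $\nu_1\le\dots\le\nu_d$. For unit sizes these inequalities are strict. Put $\Lambda=\sum_k\Lambda_k$ and $a_k=\Lambda_k/\nu_k$. For $x\in\mathbb R^d$ let $|x|=\sum_k\bar b_k|x_k|$, and let
$$I_n=\{x\in\mathbb Z_+^d:|x|\le n\}.$$
The state $x\in I_N$ counts the customers of each group in service, so $|x|$ servers are busy.

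Throughout the paper, $m,\mu_i,b_i,r_i,c_i$ are fixed, $N\to\infty$, and the loading is *critical*: for some constant $\beta$,
$$\lambda_i/N\to\bar\lambda_i>0,\qquad \big||a|-N\big|\le\beta\sqrt N. \tag{2.1}$$
Dependence on $N$ is usually suppressed. The letter $K$ denotes constants independent of $N$.

A *policy* $\phi$ gives the probability $\phi(x,i)$ of admitting type $i$ in state $x$, which is zero if the customer does not fit. State $0$ can be reached from every state, so the stationary distribution is unique. For $X$ with this distribution, define
$$q_i(x)=\lambda_i(1-\phi(x,i)),\qquad \ell_i(\phi)=\mathrm E\,q_i(X),\qquad W(\phi)=\sum_ir_i(\lambda_i-\ell_i(\phi)).$$
The problem is
$$\text{maximize } W(\phi)\text{ subject to } c\cdot\ell(\phi)\le G. \tag{2.2}$$
Let $W^*$ be its value. Since the model is unichain, history-dependent strategies cannot improve on $W^*$ [4]. For $w\in\mathbb R_+^m$, put $L(w)=\min_\phi w\cdot\ell(\phi)$. We assume throughout that, for some $\eta_0>0$ and all large $N$,
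$$G\ge L(c)+\eta_0\sqrt N. \tag{2.3}$$
The *unconstrained problem* is the case $c=0$, $G=\sqrt N$.

An *occupancy policy* is one for which $\phi(x,i)$ depends on $x$ only through $|x|$. Every randomized trunk reservation policy is of this kind.

A *dynamic trunk reservation policy* is given by a level $n\le N-b$ and a map $\sigma$ from $I_N\setminus I_n$ to the set of types. If $|x|\le n$, all arrivals are admitted. Otherwise type $\sigma(x)$ is rejected and all other arrivals are admitted if they fit. The policy is *1-randomized* if, in at most one state, $\sigma(x)$ is drawn at each arrival from two types. For unit sizes and $d=2$, it is a *switching policy* if there is an integer $\xi$ such that $\sigma(x)$ belongs to group 1 when $x_1>\xi$ and to group 2 when $x_1<\xi$.

**Theorem 2.1.** *For all large $N$, there is a 1-randomized dynamic trunk reservation policy $\phi$, feasible for (2.2), with $N-n=O(\log N)$ and*
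$$W(\phi)\ge W^*-O(\log N).$$
*For unit sizes and $d=2$, it can be chosen to be a switching policy.*

For unit sizes, type $j$ is *minimal for $w$* if $w_j\le w_i$ and $w_j\mu_j\le w_i\mu_i$ for all $i$.

**Theorem 2.2.** *Consider the unconstrained problem with unit sizes.*

(i) *If type $j$ is minimal for $r$, then a trunk reservation policy that reserves $O(\log N)$ servers against type $j$ alone has $W\ge W^*-O(\log N)$.*

(ii) *If no type is minimal for $r$, then there is an $\varepsilon>0$ such that, for all large $N$, every occupancy policy has $W\le W^*-\varepsilon\sqrt N$.*

We shall see that $L(r)$ is of order $\sqrt N$. Thus, in case (ii), the loss under any occupancy policy exceeds the optimal loss by a factor bounded away from 1.

**Theorem 2.3.** *Consider the unconstrained problem with unit sizes and $d\ge2$. Let $j$ be the unique minimizer of $r_i$, or the unique minimizer of $r_i\mu_i$. There is an $\varepsilon>0$ such that, for all large $N$, every policy with $W\ge W^*-\varepsilon\sqrt N$ satisfies*
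$$\mathrm E[q_j(X);\,|X|<N]\ge\varepsilon\sqrt N .$$

Applying this theorem to each of two types gives the following.

**Corollary 2.1.** *Consider the unconstrained problem with unit sizes and $m=2$. If $r_1>r_2$ and $r_1\mu_1<r_2\mu_2$, then, for all large $N$, every optimal policy rejects each type with positive probability in some recurrent state with an idle server. A policy with a preferred type falls short of $W^*$ by at least a constant multiple of $\sqrt N$.*

For example, take $\lambda=(N/2,3N/2)$, $\mu=(1,3)$, and $r=(2,1)$.

As in [2], problem (2.2) is a linear program in the stationary state and admission frequencies. By duality, there is a multiplier $\bar u_N\ge0$ such that
$$\min\{r\cdot\ell(\phi):c\cdot\ell(\phi)\le G\}=L(r+\bar u_Nc)-\bar u_NG. \tag{2.4}$$

**Theorem 2.4.** *Assume unit sizes and $d\ge 2$. The multipliers $\bar u_N$ are bounded. Suppose that, along a subsequence, $\bar u_N\to\bar u$ and there are feasible occupancy policies with $W=W^*-o(\sqrt N)$. Then some type is minimal for $r+\bar uc$, and these policies have $\ell_i=o(\sqrt N)$ for every type $i$ that is not.*

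For a blocking constraint, the problem that motivated [2], this has the following consequence.

**Corollary 2.2.** *Assume unit sizes and two types $j,k$ with $\mu_j\ne\mu_k$. Require the blocking probability of type $j$ to be at most $\gamma/\sqrt N$, where $\gamma>0$ is fixed and sufficiently small.*

(i) *If type $k$ is minimal for $r$, then the policy of Theorem 2.2(i), which reserves against $k$, is feasible for large $N$.*

(ii) *Otherwise, there is an $\varepsilon>0$ such that, for large $N$, every feasible occupancy policy has $W\le W^*-\varepsilon\sqrt N$, whereas a feasible switching policy has $W\ge W^*-O(\log N)$.*

## 3. A system with preemption

Fix $w\in\mathbb R_+^m$ and put $\bar w_k=\min\{w_i:\kappa(i)=k\}$ and $w_{\max}=\max_iw_i$. Let $e_k$ be the $k$th unit vector, let $\Delta_kf(x)=f(x+e_k)-f(x)$, and let
$$Af(x)=\sum_k\Lambda_k\Delta_kf(x)-\sum_k\nu_kx_k\Delta_kf(x-e_k).$$
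This is the generator of the system with infinitely many servers. The generator of a policy is $Q=A-\sum_iq_i\Delta_{\kappa(i)}$. Direct calculation gives
$$\Delta_kA=(A-\nu_k)\Delta_k. \tag{3.1}$$

The next lemma solves the optimality equation of a system with $n$ servers in which a customer of group $k$ can be expelled at cost $\bar w_k$. Propagating inequalities through a dynamic programming operator is a standard method; see [1]. Threshold results for a two-type model with termination were proved by Ulukus *et al.* [15].

**Lemma 3.1.** *For $n\ge 2$ there is a unique pair $(g_n,f)$, with $f:\mathbb Z_+^d\to\mathbb R$ and $f(0)=0$, such that*
$$0\le\Delta_kf\le\bar w_k\quad\text{for all }k, \tag{3.2}$$
$$Af(x)=g_n,\quad x\in I_n, \tag{3.3}$$
$$f(x)=\min\{f(y)+\bar w\cdot(x-y):y\in I_n,\ y\le x\},\quad x\in\mathbb Z^d_+. \tag{3.4}$$
*The pair depends continuously on $w$, and $g_n\ge0$. For unit sizes the following also hold.*

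(i) *If type $j$ is minimal for $w$, then $\Delta_{\kappa(j)}f(y)=w_j$ whenever $|y|=n$.*

(ii) *If $d=2$, then $F(t)=f(t,n-t)$ is convex on $\{0,\dots,n\}$.*

*Proof.* Let $\mathcal C$ be the compact convex set of functions on $I_n$ that vanish at $0$ and satisfy (3.2) within $I_n$. Extend each of them by (3.4), which leaves it unchanged on $I_n$.

The extension satisfies (3.2) everywhere. The upper bound is immediate. For the lower bound, let $y$ attain the minimum for $x+e_k$. In the minimum for $x$, use $y$ if $y\le x$, and $y-e_k$ otherwise.

Put $\Gamma=\Lambda+(n+2)\nu_d$ and $\Pi_\nu h=h+(A-\nu)h/\Gamma$. For $x\in I_n$ and $0\le\nu\le2\nu_d$, the value $\Pi_\nu h(x)$ is a nonnegative combination of the values of $h$ at $x$ and its neighbors, with total weight $1-\nu/\Gamma$. Define
$$\mathcal Tf=f+(Af-Af(0))/\Gamma\quad\text{on }I_n.$$
By (3.1), $\Delta_k\mathcal Tf=\Pi_{\nu_k}\Delta_kf$, so the continuous map $\mathcal T$ sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point. It satisfies (3.3) with $g_n=Af(0)\ge0$.

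Let $(g,f)$ and $(g',f')$ be two solutions with $g\ge g'$. By (3.4), $f-f'$ attains its global maximum at some $x\in I_n$. There $0\ge A(f-f')(x)=g-g'$. Hence $g=g'$, and $x-e_k$ is also a maximizer whenever $x_k\ge1$. Thus $0$ is a maximizer and $f\le f'$. By symmetry, $f=f'$. Continuity in $w$ follows from uniqueness and the bounds (3.2).

Now assume unit sizes. By (3.2), for $|x|>n$ the minimum in (3.4) is attained with $|y|=n$. For each of (i) and (ii) we exhibit a closed convex subset of $\mathcal C$ that contains $0$ and is invariant under $\mathcal T$. The fixed point must lie in it.

(i) Put $l=\kappa(j)$ and impose
$$(\Delta_k-\Delta_l)f\le\bar w_k-\bar w_l\quad\text{on }I_{n-1},\text{ for all }k. \tag{3.5}$$
If $|y|=n$ and $y_k\ge1$, then (3.5) at $y-e_k$ gives $\bar w_k+f(y+e_l-e_k)\ge\bar w_l+f(y)$. Hence $\Delta_lf(y)=\bar w_l=w_j$. By (3.2), inequality (3.5) therefore holds on $I_n$. It is preserved by $\mathcal T$, because
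$$(\Delta_k-\Delta_l)\mathcal Tf=\Pi_{\nu_l}(\Delta_k-\Delta_l)f+(\nu_l-\nu_k)\Delta_kf/\Gamma$$
and minimality gives $(\nu_l-\nu_k)^+\bar w_k\le\nu_l(\bar w_k-\bar w_l)$.

(ii) Put $\delta=\Delta_1-\Delta_2$ and impose
$$\Delta_1\Delta_2f\ge0,\qquad\Delta_1\delta f\ge0,\qquad\delta^2f\ge0\qquad\text{on }I_{n-2}. \tag{3.6}$$
The last inequality makes $F$ convex. We first show that (3.6) also holds for $|x|=n-1$. The first inequality follows from (3.2), since $f(x+e_1+e_2)$ equals $\bar w_1+f(x+e_2)$ or $\bar w_2+f(x+e_1)$.

For the other two, let $D(t)=F(t+1)-F(t)$, with $D(-1)=-\infty$ and $D(n)=\infty$. We have
$$f(t,n+1-t)=\min\{F(t)+\bar w_2,\ F(t-1)+\bar w_1\},$$
with undefined terms omitted. Hence $\bar D(t):=\delta f(t,n-t)$ is the median of $D(t-1)$, $\bar w_1-\bar w_2$, and $D(t)$. So $\bar D(t)\le D(t)\le\bar D(t+1)$ for $0\le t<n$, which gives both inequalities.

Invariance now follows from these consequences of (3.1):
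$$\begin{aligned}
\Delta_1\Delta_2\mathcal Tf&=\Pi_{\nu_1+\nu_2}\Delta_1\Delta_2f,\\
\Delta_1\delta\,\mathcal Tf&=\Pi_{2\nu_1}\Delta_1\delta f+(\nu_2-\nu_1)\Delta_1\Delta_2f/\Gamma,\\
\delta^2\mathcal Tf&=\Pi_{2\nu_2}\delta^2f+2(\nu_2-\nu_1)\Delta_1\delta f/\Gamma.\qquad\square
\end{aligned}$$

Take $n=N$. Since $\mathrm E\,Qf(X)=0$, every policy satisfies
$$w\cdot\ell(\phi)=g_N+\mathrm E\sum_iq_i(X)\big(w_i-\Delta_{\kappa(i)}f(X)\big). \tag{3.7}$$
All terms of the sum are nonnegative, so $g_N\le L(w)$.

**Lemma 3.2.** *For $2\le n\le N$, we have $g_n\le g_N+\nu_dw_{\max}(N-n+b)$.*

*Proof.* Let $f$ and $f'$ be the solutions for $n$ and $N$. Let $\mathcal P$ be the set of pairs $x\le y$ with $x\in I_n$, $y\in I_N$, and $|y-x|\le N-n+b$. Choose $(x,y)\in\mathcal P$ maximizing
$$\Phi(x,y)=f(x)+\bar w\cdot(y-x)-f'(y).$$

We claim that $\Phi(x+e_k,y+e_k)\le\Phi(x,y)$. Let $y'$ attain the minimum in (3.4) for $f'(y+e_k)$, and let $x'$ be the coordinatewise minimum of $x+e_k$ and $y'$. By (3.2), $\Phi(x+e_k,y+e_k)\le\Phi(x',y')$. Also $y'-x'\le y-x$. If $x'\notin I_n$, delete its customers one at a time until it enters $I_n$. This does not decrease $\Phi$ and leaves $|x'|>n-b$. In either case we reach a pair in $\mathcal P$, which proves the claim.

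The pairs $(x-e_k,y-e_k)$ and $(x,y-e_k)$ lie in $\mathcal P$ when $x_k\ge1$ and $y_k>x_k$, respectively. Multiply the three nonpositive increments of $\Phi$ by $\Lambda_k$, $\nu_kx_k$, and $\nu_k(y_k-x_k)$, and sum. This gives
$$0\ge Af(x)-Af'(y)-\sum_k\nu_k\bar w_k(y_k-x_k),$$
and the lemma follows from (3.3). $\square$

## 4. Dynamic trunk reservation

We let rejected customers be served in an auxiliary pool with infinitely many servers. Let $X(t)$ be the state of the loss system and $Z(t)$ that of the pool. Under every policy, $Y=X+Z$ has generator $A$. The pair $(X,Z)$ returns to zero whenever $Y$ does, so it has a stationary version. In that version the $Y_k$ are independent Poisson variables with means $a_k$. Little's formula, (2.1), and the central limit theorem give an $\alpha_0>0$ such that, for large $N$ and every policy,
$$\sum_ib_i\ell_i/\mu_i=\mathrm E|Z|\ge\mathrm E(|Y|-N)^+\ge\alpha_0\sqrt N. \tag{4.1}$$

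**Lemma 4.1.** *There is an $\alpha>0$ such that, with $n=N-\lceil\alpha^{-1}\log N\rceil$, all 1-randomized dynamic trunk reservation policies with level $n$ satisfy, uniformly,*
$$\sum_i\ell_i=O(\sqrt N),\qquad \mathrm P(|X|>N-b)=O(1/N).$$

*Proof.* Let $\lambda_*=\min_i\lambda_i$, and call $x$ *good* if $\nu_d|x-a|\le\lambda_*/2$. In a good state above the reservation level, the drift of $|X|$ is at most
$$\sum_k\nu_k\bar b_k(a_k-x_k)-\lambda_*\le-\lambda_*/2.$$
Jumps are bounded by $b$ and have total rate $O(N)$. We can therefore fix $\alpha>0$, independently of the level, so that $h(x)=e^{\alpha(|x|-N)}$ satisfies $Qh\le-\alpha\lambda_*h/4$ in these states. In all states $Qh\le KNh$. From $\mathrm E\,Qh(X)=0$ and $h\le1$ we get
$$\mathrm Eh(X)\le K\big(e^{-\alpha(N-n)}+\mathrm P(X\text{ is not good})\big). \tag{4.2}$$

Take $(X,Z)$ stationary and put $B=\sup_{t\le1}(|Y(t)|-n)^+$. By Lemma A.1, $\mathrm EB^2=O(N)$. If there is a rejection in $(0,1]$, then $|X|>n$ at the last one, so $|Z(1)|\le B$. Otherwise $Z(1)=Z^\circ$, where $Z^\circ$ counts the customers of $Z(0)$ still present at time 1. Since
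$$\mathrm E|Z^\circ|^2\le\mathrm E(|Z(0)|\,|Z^\circ|)\le e^{-\nu_1}\mathrm E|Z(0)|^2,$$
stationarity gives $\mathrm E|Z|^2=O(N)$. The first assertion follows from the equality in (4.1).

Also $\mathrm E|X-a|^2=O(N)$, so $X$ is good except with probability $O(1/N)$. The second assertion now follows from (4.2). $\square$

For the rest of this section, $n$ is as in Lemma 4.1 and $f$ is the solution for this $n$. Call $\sigma$ *greedy for $w$* if, for every $x\in I_N\setminus I_n$ and each possible value $i$ of $\sigma(x)$, some minimizer $y$ in (3.4) satisfies $\Delta_{\kappa(i)}f(y)=w_i$.

Greedy maps exist. Take any minimizer $y$ and a group $k$ with $y_k<x_k$. By (3.2),
$$f(y)+\bar w\cdot(x-y)=f(x)\le f(y+e_k)+\bar w\cdot(x-y-e_k),$$
so $\Delta_kf(y)=\bar w_k$. A type of least weight in group $k$ is then a valid choice.

**Lemma 4.2.** *If $\sigma$ is greedy for $w$, then its policy satisfies*
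$$g_N\le L(w)\le w\cdot\ell\le g_N+O(\log N),$$
*uniformly for $w$ in bounded sets.*

*Proof.* Put $V(x)=\sum_iw_iq_i(x)+Qf(x)$, so that $w\cdot\ell=\mathrm EV(X)$. On $I_n$ we have $V=g_n$, and everywhere $V\le\Lambda w_{\max}$.

Let $n<|x|\le N-b$, let $i=\sigma(x)$, and let $y$ be the corresponding minimizer. By (3.2), $f(z+x-y)\le f(z)+\bar w\cdot(x-y)$ for all $z\in\mathbb Z_+^d$, with equality at $z=y$. Taking $z=y\pm e_k$ gives
$$\Delta_kf(x)\le\Delta_kf(y),\qquad x_k\Delta_kf(x-e_k)\ge y_k\Delta_kf(y-e_k).$$
Since $w_i=\Delta_{\kappa(i)}f(y)$, it follows that $V(x)\le Af(y)=g_n$. In a randomized state we average two such inequalities.

Thus $w\cdot\ell\le g_n+\Lambda w_{\max}\mathrm P(|X|>N-b)$. Apply Lemmas 3.2 and 4.1. $\square$

In particular, $L(w)=O(\sqrt N)$ uniformly for bounded $w$.

*Proof of Theorem 2.2(i).* By Lemma 3.1(i), the constant map $\sigma\equiv j$ is greedy for $r$. Apply Lemma 4.2. $\square$

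**Lemma 4.3.** *For unit sizes and $d=2$, there are an integer $\xi$ and a greedy map $\sigma$ such that $\sigma(x)$ belongs to group 1 if and only if $x_1>\xi$.*

*Proof.* Let $\xi$ minimize the convex function $F(t)-(\bar w_1-\bar w_2)t$ on $\{0,\dots,n\}$. For $|x|>n$, the point $y=(t,n-t)$ is a minimizer in (3.4) if $t$ minimizes this function subject to $\max(0,n-x_2)\le t\le\min(x_1,n)$. If $x_1>\xi$, we may take $t=\max(\xi,n-x_2)$, and then $y_1<x_1$. If $x_1\le\xi$, we may take $t=x_1$, and then $y_2<x_2$. $\square$

*Proof of Theorem 2.1.* Consider a policy that is greedy for $c$. By Lemmas 4.1 and 4.2 and (2.3), for large $N$ it has $r\cdot\ell\le K_0\sqrt N$, for a constant $K_0>0$, and $c\cdot\ell\le G-\eta_0\sqrt N/2$. Hence
$$L(r+uc)-uG\le(K_0-u\eta_0/2)\sqrt N,\qquad u\ge0. \tag{4.3}$$

Let $\Sigma(u)$ be the set of nonrandomized maps that are greedy for $r+uc$. For unit sizes and $d=2$, keep only those of the form in Lemma 4.3. The set $\Sigma(u)$ is nonempty. By continuity of $f$ in $w$, the set $\{u:\sigma\in\Sigma(u)\}$ is closed for each of the finitely many maps $\sigma$.

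Put $u_1=4K_0/\eta_0$. By (4.3) and Lemma 4.2, all members of $\Sigma(u_1)$ are feasible for large $N$. If some member of $\Sigma(0)$ is feasible, Lemma 4.2 completes the proof. Otherwise, consider the set of $u\in[0,u_1]$ for which $\Sigma(u)$ has a feasible member, and the set for which it has an infeasible member. These are nonempty closed sets covering $[0,u_1]$, so they have a common point $u$.

Take a feasible and an infeasible map in $\Sigma(u)$, and change one into the other, one state at a time. All intermediate maps are greedy. At some step feasibility changes. Randomize in the state altered at that step. The stationary distribution is continuous in the randomization probability, so we obtain a greedy 1-randomized policy $\phi$ with $c\cdot\ell(\phi)=G$. For every feasible $\psi$,
$$r\cdot\ell(\phi)\le L(r+uc)-uG+O(\log N)\le r\cdot\ell(\psi)+O(\log N).$$

For unit sizes and $d=2$, let the two maps have thresholds $\xi\le\xi'$. Change the first into the second in order of increasing $x_1$. While states with $x_1=t$ are being changed, the policy is a switching policy whose threshold is the median of $\xi,t,\xi'$. $\square$

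## 5. Rejections made by nearly optimal policies

In this section and the next, sizes are unit and $d\ge2$. We let $N$ run through an infinite set, with weights $w=w^N\to w^\infty\in(0,\infty)^m$ and policies $\phi^N$ such that
$$w\cdot\ell(\phi^N)=L(w)+o(\sqrt N). \tag{5.1}$$
Now $(g,f)$ is the solution of Lemma 3.1 for $n=N$, and $g=O(\sqrt N)$.

Take $X(\cdot)$ stationary, and start the auxiliary pool empty, so that $Y(0)=X(0)$. Define
$$U_i(t)=\int_0^tq_i(X(s))\,ds,\qquad S(t)=\sum_i\int_0^t\big(w_i-\Delta_{\kappa(i)}f(X(s))\big)\,dU_i(s).$$
Write $U_J=\sum_{i\in J}U_i$ and $U=\sum_iU_i$. By (3.7) and Lemma 4.2,
$$\mathrm ES(t)=o(\sqrt N),\qquad \mathrm EU(t)=O(\sqrt N). \tag{5.2}$$
The number of rejections by time $t$ differs from $U(t)$ by a martingale of variance $O(\sqrt N)$, hence by $o_P(\sqrt N)$. The same holds for the rejections made in any given set of states.

By the stationary coupling of Section 4, $X_k$ is stochastically smaller than a Poisson variable with mean $a_k$, and $a_k-\mathrm EX_k=O(\sqrt N)$. Therefore
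$$\mathrm E((X_k-a_k)^+)^2=O(N),\qquad\mathrm E|X-a|=O(\sqrt N). \tag{5.3}$$
Write $\hat x=(x-a)/\sqrt N$. By (5.2), (5.3), and Lemma A.1, $\sup_{t\le T}|\hat X(t)|$ is tight for each $T$.

Put
$$J_1=\{i:w^\infty_i>\min_jw^\infty_j\},\qquad J_2=\{i:w^\infty_i\mu_i>\min_jw^\infty_j\mu_j\}.$$
Our aim is to show that, for each of these sets, there are periods with many rejections of which almost none fall on that set.

**Proposition 5.1.** *For $J=J_1$ and for $J=J_2$, and for every $\varepsilon>0$,*
$$\liminf_N\mathrm P\big(U(1)\ge\sqrt N,\ U_J(1)\le\varepsilon U(1)\big)>0.$$

We need three lemmas. Let $v=e_d-e_1$ and $\zeta(t)=e^{-\nu_1t}-e^{-\nu_dt}$, which is positive for $t>0$. Let $\mathrm E_x$ refer to the initial state $x$. If $M\in\mathbb R$ and $|\hat x-Mv|\le H$, then Lemma A.1 gives
$$\big|\mathrm E_x|Y(t)|-N+M\zeta(t)\sqrt N\big|\le(\beta+H)\sqrt N. \tag{5.4}$$
Thus congestion is short for large positive $M$ and long for large negative $M$.

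**Lemma 5.1.** (i) *For $\eta,H>0$ there is an $\varepsilon>0$ such that $\Delta_kf(x)\le(1-\varepsilon)\bar w_k$ for all $k$ whenever $|\hat x|\le H$ and $|x|\le N-\eta\sqrt N$.*

(ii) *For $\varepsilon,H>0$ there is an $M>0$ such that, for large $N$, we have $\Delta_kf(x)\le\min_iw_i+\varepsilon$ for all $k$ whenever $x\in I_N$ and $|\hat x-Mv|\le H$.*

*Proof.* By (3.1) and (3.3), $(A-\nu_k)\Delta_kf=0$ on $I_{N-1}$. With $\tau=\inf\{t\ge0:|Y(t)|\ge N\}$, optional stopping gives
$$\Delta_kf(x)\le\bar w_k\,\mathrm E_xe^{-\nu_1\tau}. \tag{5.5}$$
The right-hand side is nondecreasing in $x$.

(i) By Lemma A.1, there is a $t>0$, independent of $N$, such that $\mathrm P_x(\tau>t)\ge1/2$ for all the states in question. Apply (5.5).

(ii) Choose $l$ with $\bar w_l=\min_iw_i$, and put $h=\Delta_kf-\Delta_lf$. It suffices to show that $h(x)\le\varepsilon$. On $I_{N-1}$,
$$Ah=\nu_k\Delta_kf-\nu_l\Delta_lf\ge-\nu_dw_{\max}.$$
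If $|y|=N$ and $y_l\ge1$, then (3.4) gives a group $p=p(y)$ with $y_p\ge1$ and $f(y+e_l)=\bar w_p+f(y+e_l-e_p)$. Since $f(y+e_k)\le\bar w_p+f(y+e_k-e_p)$, we have $h(y)\le h(y-e_p)$.

Construct $X'\le Y$, starting from $x$, as follows. All arrivals enter $X'$. Whenever $X'$ is at a state $y$ with $|y|=N$, including at time 0, a customer of group $p(y)$ is deleted from $X'$ at once. If $y_l=0$ at such a time, we stop instead. Stopping requires $Y_l\le|Y|-N$. By Lemma A.1, for fixed $M$ and $t$ the probability of stopping by time $t$ tends to zero, uniformly in $x$.

Deletions do not decrease $h$, and $h\le\Delta_kf\le w_{\max}$. Apply Dynkin's formula on $[0,t]$, and then (5.5) at $X'(t)\le Y(t)$. For every $T>0$ we obtain
$$h(x)\le w_{\max}\Big(\nu_dt+e^{-\nu_1T}+\mathrm P_x\big(\max_{t\le s\le t+T}|Y(s)|\ge N\big)+o(1)\Big).$$
Choose $t$ small and $T$ large. The function $\zeta$ is bounded away from zero on $[t,t+T]$. By (5.4) and Lemma A.1, the remaining probability is as small as we wish when $M$ is large. $\square$

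Part (i), (5.2), and tightness imply that, for all $\eta,T>0$,
$$\int_0^T\mathbf 1\{|X(t)|\le N-\eta\sqrt N\}\,dU(t)=o_P(\sqrt N). \tag{5.6}$$
Indeed, on the event $\sup_{t\le T}|\hat X(t)|\le H$, the integral is at most a constant multiple of $S(T)$.

**Lemma 5.2.** *There is an $H>0$ such that, for every $M\in\mathbb R$,*
$$\liminf_N\mathrm P\Big(\sup_{t\le1}|\hat X(t)-Mv|\le H,\ U(1)\ge\sqrt N\Big)>0.$$

*Proof.* By (5.3), choose $H_0$ with $\mathrm P(|\hat X(0)|\le H_0)\ge1/2$, and put $H_1=2\beta+H_0+6$. Let $z$ be the piecewise linear path with
$$z(0)=\hat X(0),\qquad z(1)=Mv,\qquad z(2)=Mv+H_1e_1.$$
Consider the event that $|\hat X(0)|\le H_0$ and $\sup_{t\le2}|\hat Y(t)-z(t)|<1$. By Lemma A.2 and compactness of the set of starting points, its probability has a positive lower limit.

The coordinates of $v$ sum to zero. Hence, on this event, $(|Y(t)|-N)/\sqrt N$ is at most $\beta+H_0+1$ on $[0,1]$, at most $\beta+H_1+1$ on $[0,2]$, and at least $\beta+H_0+5$ at $t=2$.

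By (5.6), with probability tending to 1, at most $\sqrt N$ rejections in $[0,2]$ occur while $|X|\le N-\sqrt N$. Just after any other rejection, $|Z|\le|Y|-N+\sqrt N$. Considering the last such rejection before $t$, if there is one, we find that
$$|Z(t)|\le\sup_{s\le t}(|Y(s)|-N)^++2\sqrt N,\qquad t\le2.$$
Thus $|Z(1)|\le(\beta+H_0+3)\sqrt N$, while $|Z(2)|\ge|Y(2)|-N\ge(\beta+H_0+5)\sqrt N$. At least $2\sqrt N$ rejections therefore occur in $(1,2]$. Outside an event of vanishing probability, this gives $U(2)-U(1)\ge\sqrt N$.

Finally, on $[1,2]$ we have $|\hat X-Mv|\le H:=2H_1+\beta+4$, which does not depend on $M$. By stationarity we may shift $[1,2]$ to $[0,1]$. $\square$

**Lemma 5.3.** *For each $T>0$,*
$$\sum_iw_i\int_0^T(1-e^{-\mu_i(T-s)})\,dU_i(s)\le gT+f(Y(0))-f(Y(T))+S(T)+R, \tag{5.7}$$
*where $\mathrm E[R\mid X(0)]=0$ and $\mathrm ER^2=O(N)$. The variables $U(1)/\sqrt N$ are uniformly integrable.*

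*Proof.* Let $Z^i(t)$ be the number of type-$i$ customers in the auxiliary pool. Dynkin's formula gives
$$f(X(T))=f(X(0))+gT-\sum_iw_iU_i(T)+S(T)+R_0,$$
$$Z^i(T)=\int_0^Te^{-\mu_i(T-s)}\,dU_i(s)+R_i. \tag{5.8}$$
Here $R_0,\dots,R_m$ are terminal values of martingales that start at zero and have bounded jumps, with expected total jump rate $O(N)$. By (3.2), $f(X(T))\ge f(Y(T))-\sum_iw_iZ^i(T)$. Combining these relations proves (5.7).

Now take $T=2$. The left-hand side of (5.7) is at least a positive constant times $U(1)$. Also
$$f(Y(0))-f(Y(2))\le w_{\max}\sum_k(Y_k(0)-Y_k(2))^+,$$
and this bound has second moment $O(N)$ by (5.3) and Lemma A.1. So $U(1)/\sqrt N$ is dominated by the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $L^1$. $\square$

*Proof of Proposition 5.1.* Take $H$ from Lemma 5.2.

*The set $J_1$.* Choose $\varepsilon'>0$ such that $w_i\ge\min_jw_j+2\varepsilon'$ for $i\in J_1$ and large $N$. Take $M$ from Lemma 5.1(ii) for $\varepsilon'$ and $H$. On the event of Lemma 5.2, $U_{J_1}(1)\le S(1)/\varepsilon'$. This bound is $o_P(\sqrt N)$, and the assertion follows.

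*The set $J_2$.* Let $j$ minimize $w_i\mu_i$, and put $\rho=w_j\mu_j$. Fix $T\ge2$ and $M>0$, and let $x\in I_N$ satisfy $|\hat x+Mv|\le H$. Constants $K_T$ below depend on $T$ but not on $M$, $x$, or $N$.

We first bound the right-hand side of (5.7). Consider any admission rule, possibly time-dependent, whose state process $X'\le Y$ starts at $x$. By (3.2), (3.3), and Dynkin's formula, the expected total weight of the customers it rejects in $[0,T]$ is at least
$$gT+f(x)-\mathrm E_xf(X'(T))\ge gT+f(x)-\mathrm E_xf(Y(T)).$$
We use the following rule. Discard type-$j$ arrivals by independent thinning, at the rate
$$M\sqrt N\,(\zeta'(t)+\mu_j\zeta(t))=M\sqrt N\big[(\mu_j-\nu_1)e^{-\nu_1t}+(\nu_d-\mu_j)e^{-\nu_dt}\big].$$
This rate lies in $[0,\lambda_j]$ for large $N$. Admit all other arrivals whenever possible.

Let $Y^\circ$ be the infinite-server process without the discarded customers. Then $\mathrm E_x|Y^\circ(t)|=\mathrm E_x|Y(t)|-M\zeta(t)\sqrt N$, which is at most $N+(\beta+H)\sqrt N$ by (5.4). By Lemma A.1, $B^\circ=\sup_{t\le T}(|Y^\circ(t)|-N)^+$ has mean at most $K_T\sqrt N$. During $[0,T]$, at most $B^\circ$ customers who found the system full are present in $Y^\circ$ at any time. Counting those present at $T$ and those who have left, we see that the expected number of such customers is at most $(1+\nu_dT)\mathrm E_xB^\circ$. Hence
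$$gT+f(x)-\mathrm E_xf(Y(T))\le\Big(\rho M\int_0^T\zeta(t)\,dt+w_jM\zeta(T)+K_T\Big)\sqrt N. \tag{5.9}$$

We now return to the policy $\phi^N$. By (5.8), the left-hand side of (5.7) has $\mathrm E_x$-expectation
$$\sum_iw_i\mu_i\int_0^T\mathrm E_xZ^i(t)\,dt\ \ge\ \rho\int_0^T\mathrm E_x|Z(t)|\,dt+\alpha_1\mathrm E_xU_{J_2}(1).$$
Here $\alpha_1>0$ is a lower bound, for large $N$, on $(w_i-\rho/\mu_i)(1-e^{-\mu_i})$ over $i\in J_2$. Use $|Z|\ge|Y|-N$, (5.4), and (5.9). The terms containing $\int\zeta$ cancel, leaving
$$\alpha_1\mathrm E_xU_{J_2}(1)\le\big(w_{\max}Me^{-\nu_1T}+K_T\big)\sqrt N+\mathrm E_xS(T).$$

Let $\mathcal E=\{|\hat X(0)+Mv|\le H\}$. By Lemma 5.2, $\liminf\mathrm P(\mathcal E)>0$, so $\mathrm E[S(T)\mid\mathcal E]=o(\sqrt N)$. Choosing first $T$ and then $M$ large, we obtain, for large $N$,
$$\mathrm E[U_{J_2}(1)\mid\mathcal E]\le\varepsilon M\zeta(1)\sqrt N/8.$$

At least $|Y(1)|-N$ customers are rejected by time 1. By (5.4) and Lemma A.1, if $M$ is large enough, then for large $N$ we have $U(1)\ge M\zeta(1)\sqrt N/2\ge\sqrt N$ with conditional probability at least $3/4$. By Markov's inequality, $U_{J_2}(1)\le\varepsilon M\zeta(1)\sqrt N/2$ with conditional probability at least $3/4$. The required event thus has probability at least $\mathrm P(\mathcal E)/2$. $\square$

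*Proof of Theorem 2.3.* If the theorem fails, then along a subsequence there are policies satisfying (5.1) with $w=r$ and $\mathrm E[q_j(X);|X|<N]=o(\sqrt N)$. The set $J$ of all types other than $j$ is $J_1$ or $J_2$. Fix $i\in J$. When the system is full, $q_j=(\lambda_j/\lambda_i)q_i$. Therefore
$$U(1)\le(1+\lambda_j/\lambda_i)\,U_J(1)+o_P(\sqrt N).$$
This contradicts Proposition 5.1 for small $\varepsilon$. $\square$

## 6. Occupancy policies

We show that a nearly optimal occupancy policy divides its rejections among the types in fixed proportions. This is a separation of time scales of the kind studied by Hunt and Kurtz [6]. Here an explicit test function gives it for all such policies at once.

**Lemma 6.1.** *If the policies in (5.1) are occupancy policies, then there are deterministic probability vectors $\theta=\theta^N$ such that*
$$U_i(1)-\theta_iU(1)=o_P(\sqrt N),\qquad i=1,\dots,m.$$

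*Proof.* Write $q_i(n)$ for $q_i(x)$ when $|x|=n$, and put $q=\sum_iq_i$. Equate the rates of upward and downward crossings between consecutive levels, and sum from level $n$ upward. This gives
$$\Lambda\,\mathrm P(|X|=n)=\mathrm E[q(|X|);|X|\ge n]+\mathrm E[\nu\cdot X-\Lambda;|X|>n].$$
Since $|\nu\cdot x-\Lambda|\le\nu_d|x-a|$, (5.2) and (5.3) show that $\mathrm P(|X|=n)=O(N^{-1/2})$, uniformly in $n$.

By (5.6) and a diagonal argument, there are integers $n_0\le N$ with $N-n_0=o(\sqrt N)$ such that the part of $U(1)$ accumulated while $|X|<n_0$ is $o_P(\sqrt N)$. The preceding estimate gives $\mathrm P(|X|\ge n_0)\to0$.

Define probability vectors $\theta(n)$, for $n=N,N-1,\dots,n_0$, by
$$\Lambda\theta_i(n)=q_i(n)+(\Lambda-q(n))\,\theta_i(n+1).$$
The last term vanishes for $n=N$. Put $\theta=\theta(n_0)$, fix $i$, and let
$$h(x)=\sum_{n_0<n\le|x|}(\theta_i-\theta_i(n)).$$
Substitution gives, for $|x|=n$,
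$$Qh(x)=\mathbf 1\{n\ge n_0\}\big[q_i(n)-\theta_iq(n)+(\Lambda-\nu\cdot x)(\theta_i-\theta_i(n))\big]. \tag{6.1}$$

Apply Dynkin's formula on $[0,1]$. We have $|h|\le N-n_0=o(\sqrt N)$. The jumps of $h(X)$ are at most 1 in size and start only from states with $|x|\ge n_0$. So the martingale has variance at most $KN\,\mathrm P(|X|\ge n_0)=o(N)$. The integral of the last term of (6.1) is bounded in absolute value by
$$\nu_d\sqrt N\,\sup_{t\le1}|\hat X(t)|\int_0^1\mathbf 1\{|X(t)|\ge n_0\}\,dt=o_P(\sqrt N).$$
Hence the part of $U_i(1)-\theta_iU(1)$ accumulated while $|X|\ge n_0$ is also $o_P(\sqrt N)$. $\square$

**Proposition 6.1.** *If the policies in (5.1) are occupancy policies, then some type is minimal for $w^\infty$, and $\ell_i(\phi^N)=o(\sqrt N)$ for every type $i$ that is not.*

*Proof.* Let $J$ be $J_1$ or $J_2$. On the event of Proposition 5.1, Lemma 6.1 gives $\sum_{i\in J}\theta_i\le\varepsilon+o_P(1)$. The sum is deterministic, the event has probability bounded away from zero, and $\varepsilon$ is arbitrary. Hence $\theta_i\to0$ for every $i\in J_1\cup J_2$.

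These are exactly the types that are not minimal for $w^\infty$. Since $\sum_i\theta_i=1$, a minimal type exists. For $i\in J_1\cup J_2$, Lemma 6.1 gives $U_i(1)=o_P(\sqrt N)$. Uniform integrability (Lemma 5.3) then gives $\ell_i=\mathrm EU_i(1)=o(\sqrt N)$. $\square$

*Proof of Theorem 2.2(ii).* If no type is minimal, then $d\ge2$. If the conclusion failed, a subsequence of occupancy policies would satisfy (5.1) with $w=r$. This contradicts Proposition 6.1. $\square$

*Proof of Theorem 2.4.* The left-hand side of (2.4) is nonnegative, so (4.3) gives $\bar u_N\le2K_0/\eta_0$ for large $N$. For a feasible policy and $w=r+\bar u_Nc$, (2.4) gives
$$W^*-W(\phi)=\big[w\cdot\ell(\phi)-L(w)\big]+\bar u_N\big[G-c\cdot\ell(\phi)\big]. \tag{6.2}$$
Both terms are nonnegative, so both are $o(\sqrt N)$. Apply Proposition 6.1. $\square$

*Proof of Corollary 2.2.* Take $c_j=1$, $c_k=0$, and $G=\gamma\lambda_j/\sqrt N$. By Lemma 4.1, the policy with $\sigma\equiv k$ has $\ell_j=O(1)$. This proves (i) and verifies (2.3), so Theorem 2.1 provides the switching policy in (ii).

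Let $\gamma<\alpha_0\mu_j/\bar\lambda_j$, with $\alpha_0$ from (4.1), and suppose that the first assertion of (ii) fails. Then Theorem 2.4 applies along a subsequence. Since $\mu_j\ne\mu_k$, exactly one type is minimal for $r+\bar uc$.

If it is $j$, then $\ell_k=o(\sqrt N)$. Together with $\ell_j\le G$, this contradicts (4.1). If it is $k$, then $\bar u>0$, because $k$ is not minimal for $r$. Moreover, $\ell_j=o(\sqrt N)$. The last term of (6.2) is then of order $\sqrt N$, again a contradiction. $\square$

## Appendix A. Infinite-server queues

Let $Y_1,\dots,Y_d$ be independent infinite-server queues with service rates $\nu_k$ and initial state $y$.

**Lemma A.1.** *If queue $k$ has Poisson arrivals at a deterministic, possibly time-dependent, rate at most $\Lambda_k$, then*
$$\mathrm E\sup_{t\le T}|Y(t)-\mathrm EY(t)|^2\le KTe^{2\nu_dT}(N+|y|).$$
*If the rate equals $\Lambda_k$, then $\mathrm EY_k(t)=a_k+e^{-\nu_kt}(y_k-a_k)$.*

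*Proof.* The variable $Y_k(T)$ is the sum of a binomial number of initial customers and an independent Poisson number of new ones. This gives the mean and the bound $\operatorname{var}Y_k(T)\le(\nu_ky_k+\Lambda_k)T$. Apply Doob's inequality to the martingale $e^{\nu_kt}(Y_k(t)-\mathrm EY_k(t))$. $\square$

**Lemma A.2.** *Let the arrival rates be $\Lambda_k$. Let continuous paths $z^N$ converge uniformly to $z$ on $[0,T]$, with $z^N(0)=\hat Y(0)$. Then*
$$\liminf_N\mathrm P\Big(\sup_{t\le T}|\hat Y(t)-z^N(t)|<1\Big)>0.$$

*Proof.* By the diffusion limit for the M/M/$\infty$ queue [8], $\hat Y$ converges weakly to the solution of
$$dV_k=-\nu_kV_k\,dt+\sqrt{2\bar\Lambda_k}\,dB_k,\qquad V(0)=z(0),$$
where $\bar\Lambda_k=\lim\Lambda_k/N>0$ and the $B_k$ are independent Brownian motions. The map $B\mapsto V$ is continuous in the uniform norm and onto the continuous paths starting at $z(0)$. Wiener measure has full support, so $\mathrm P(\sup_{t\le T}|V(t)-z(t)|<1/2)>0$. The portmanteau theorem completes the proof. $\square$
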